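# ASYMPTOTIC NORMALITY OF SUMS AND OF NEAREST NEIGHBOR REGRESSION ESTIMATES FOR STATIONARY ∗-MIXING SEQUENCES WITH NO MIXING RATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $(X,Y)$ be a random point of the plane with $EY^2<\infty$. Suppose that the distribution $\mu$ of $X$ has no atoms, and put $m(x)=E(Y|X=x)$. For independent observations and bandwidths with $na_n^3\to\infty$, Stute (1984) proved that the rank-based nearest neighbor estimate of Yang (1981) is asymptotically normal at $\mu$-almost every point. Yoshihara (1988) found the same limit for ∗-mixing (also called $\psi$-mixing) observations, assuming a moment of order $2+\delta$ and the rate $\sum n^2\psi^{1/4}(n)<\infty$.

We ask whether any rate is needed. The difficulty is already present for the partial sums $S_n$ of a strictly stationary sequence with mean zero, finite variance and $ES_n^2\to\infty$. Under $\phi$-mixing, which is weaker than ∗-mixing, Ibragimov (1962) showed that $ES_n^2/n$ is slowly varying, and that the central limit theorem holds if a moment of order $2+\delta$ exists. With second moments alone, the known theorems require an extra hypothesis. One is the rate $\sum\rho(2^n)<\infty$ for the maximal correlations (Ibragimov (1975); see Peligrad (1987) and Matsui (2026) for further work on $\rho$-mixing). Another is $\liminf ES_n^2/n>0$ (Peligrad (1985)). Ibragimov conjectured that the central limit theorem needs no extra hypothesis (see Ibragimov and Linnik (1971)), and Iosifescu (1977) conjectured the same for the invariance principle. To our knowledge the ∗-mixing case has not been decided, nor has the question whether $ES_n^2/n$ can tend to $0$ or $\infty$ in that case.

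In this paper we prove both conjectures for ∗-mixing sequences. We show that the variance of the partial sums of a square integrable, strictly stationary ∗-mixing sequence is either bounded or asymptotically linear. For the nearest neighbor estimate we obtain Yoshihara's conclusion assuming only $\psi(1)<\infty$, $\psi(n)\to0$, $EY^2<\infty$, $a_n\to0$ and $na_n\to\infty$. We make no claim about general $\phi$-mixing sequences.

These results come from one inequality, Theorem 1. Although $\psi(n)$ may decrease arbitrarily slowly (Kesten and O'Brien (1976)), stationarity forces the dependence between two blocks of length comparable to their distance to be summable over dyadic scales.

The proof is modeled on the Riesz product proof of Sidon's theorem that a bounded lacunary series converges absolutely (see Zygmund (1959)). The products are controlled by a second moment argument of the kind used for multiplicative cascades (Kahane and Peyrière (1976)). The passage to limit theorems adapts the dyadic methods of Ibragimov (1962, 1975), Bradley (1981) and Peligrad and Utev (1997), and Stute's linearization.

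## 2. Main results.

Let $\{Z_i,\ i\in\mathbb Z\}$ be a strictly stationary sequence with values in a measurable space, and let $\mathcal M_a^b=\sigma(Z_i:a\le i\le b)$. Put

$$\psi(n)=\sup\left\{\left|\frac{P(AB)}{P(A)P(B)}-1\right| : A\in\mathcal M_{-\infty}^0,\ B\in\mathcal M_n^\infty,\ P(A)P(B)>0\right\}. \tag{2.1}$$

The sequence is *∗-mixing* if $\psi(n)\to0$ (Blum, Hanson and Koopmans (1963)). Finitely many $\psi(n)$ may be infinite.

For $I\subset\mathbb Z$ let $P_I$ be the law of $Z_I=(Z_i)_{i\in I}$. Suppose that $I$ lies to the left of $J$, at distance $d=\min J-\max I$. If $\psi(d)<\infty$, then (2.1) and the monotone class theorem give

$$P_{I\cup J}=(1+k_{I,J})\,(P_I\otimes P_J),\qquad |k_{I,J}|\le\psi(d). \tag{2.2}$$

Let $\chi(I,J)$ be the norm of $k_{I,J}$ in $L^2(P_I\otimes P_J)$, and put $\chi(I,J)=\infty$ if $\psi(d)=\infty$. This coefficient dominates the maximal correlation of $Z_I$ and $Z_J$. We write $\chi(n,L)$ for its value when $I$ and $J$ are intervals of $L$ points each, at distance $n$.

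**Theorem 1.** *Let $\{Z_i\}$ be strictly stationary, and let $g\ge1$ be an integer with $\psi(g)\le10^{-5}$. Then, for every integer $r\ge0$,*

$$\sum_{l=0}^\infty\chi(2^lg,\,2^{l+r}g)\le(8r+236)\,\psi(g). \tag{2.3}$$

By (2.2), each term is at most $\psi(g)$. The theorem says that the whole series obeys a bound of the same order. Summability is the most that can be asserted.

**Proposition.** *Let $0\le\varepsilon_l\le1/2$ and $\sum\varepsilon_l<\infty$. There is a strictly stationary ∗-mixing sequence with $\psi(1)<\infty$ and $\chi(2^l,2^l)\ge2^{-10}\varepsilon_l$ for all $l\ge0$.*

**Theorem 2.** *Let $\{\xi_i\}$ be a strictly stationary ∗-mixing sequence of real random variables with $E\xi_1=0$ and $E\xi_1^2<\infty$. Put $S_n=\xi_1+\dots+\xi_n$. Then*

(i) *$\{\xi_i\}$ has a continuous spectral density, and $\sigma^2=\lim ES_n^2/n$ exists and is finite;*

(ii) *$\sigma^2=0$ if and only if $\sup_nES_n^2<\infty$;*

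(iii) *$n^{-1/2}S_n\xrightarrow{D}N(0,\sigma^2)$, and if $\sigma>0$, then $\{S_{[nt]}/(\sigma\sqrt n),\ 0\le t\le1\}$ converges weakly in $D[0,1]$ to standard Brownian motion.*

Next let $Z_i=(X_i,Y_i)$. Let $F$ be the distribution function (d.f.) of $X_1$, and $F_n$ the empirical d.f. of $X_1,\dots,X_n$. For a continuously differentiable kernel $K$ vanishing outside $(-1,1)$, put

$$m_n(x_0)=\frac1{na_n}\sum_{i=1}^nY_iK\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big),\qquad
\bar m_n(x_0)=\frac1{a_n}E\Big\{Y_1K\Big(\frac{F(x_0)-F(X_1)}{a_n}\Big)\Big\}.$$

**Theorem 3.** *Let $\{(X_i,Y_i)\}$ be strictly stationary and ∗-mixing with $\psi(1)<\infty$. Suppose that $F$ is continuous, $EY_1^2<\infty$, $a_n\to0$ and $na_n\to\infty$. Then, for $\mu$-almost all $x_0$,*

$$(na_n)^{1/2}\{m_n(x_0)-\bar m_n(x_0)\}\xrightarrow{D}N(0,\sigma_1^2),\qquad \sigma_1^2=\operatorname{Var}(Y_1|X_1=x_0)\int K^2(u)\,du .$$

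Yoshihara's identification of $\sigma_1^2$ also uses $\psi(1)<\infty$. This condition rules out repeated observations.

The last result is known under the rate $\sum\rho(2^n)<\infty$ (Shao and Yu (1996)).

**Corollary.** *For every strictly stationary ∗-mixing sequence with uniform marginal distribution on $[0,1]$, the empirical process converges weakly in $D[0,1]$ to a continuous Gaussian process.*

## 3. Auxiliary results.

We work on the sequence space, with the shift $T$ defined by $Z_i\circ T=Z_{i+1}$. Intervals of indices are intervals of integers.

**Lemma 3.1.** *Let $I$ lie to the left of $J$ at distance $d$.*

(a) *If $W$ and $W'$ are square integrable complex functions of $Z_I$ and $Z_J$ respectively, then $|EWW'-EW\,EW'|$ is at most each of*

$$\psi(d)\|W\|_1\|W'\|_1\qquad\text{and}\qquad\min\{1,\chi(I,J)\}\|W\|_2\|W'\|_2 .$$

(b) *If $\psi(d)<\infty$, $I'\subset I$ and $J'\subset J$, then $k_{I',J'}$ is the conditional expectation of $k_{I,J}$, under $P_I\otimes P_J$, given the coordinates in $I'\cup J'$.*

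(c) *If $d\ge n$ and $I\cup J$ lies in an interval of $L$ points, then $\chi(I,J)\le\chi(n,L)$.*

*Proof.* Parts (a) and (b) follow from (2.2) and the Schwarz inequality. For (c), translate so that $\max I=0$. Then $I\subset(-L,0]$ and $J\subset[n,n+L)$, and (b) applies. □

**Lemma 3.2** (Peligrad (1985)). *Let a strictly stationary $\phi$-mixing sequence have mean zero, finite variance and $\liminf ES_n^2/n>0$. Then $S_{[nt]}/\|S_n\|_2$ converges weakly in $D[0,1]$ to standard Brownian motion.*

Since $\phi(n)\le\psi(n)$, this lemma covers ∗-mixing sequences.

**Lemma 3.3** (Billingsley (1968), Theorem 12.3). *Let $\zeta_n$ be continuous processes on a compact interval whose values at the left endpoint are tight. If $E|\zeta_n(v)-\zeta_n(v')|^4\le c|v-v'|^2$ for all $n,v,v'$, then $\{\zeta_n\}$ is tight in the uniform topology.*

## 4. Lemmas.

In this section $\varepsilon=\psi(g)\le10^{-5}$, $\delta=10^{-2}$, and

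$$A_mW=\frac1m\sum_{t=0}^{m-1}W\circ T^t .$$

Let $s\ge g$ be an integer. A *weight of radius $s$* is a bounded nonnegative function $R=R(Z_{[-s,0]},Z_{[g,s]})$ whose integral with respect to $P_{[-s,0]}\otimes P_{[g,s]}$ is $1$. Let $R^-$ be the function of $Z_{[-s,0]}$ obtained by integrating out the second argument with respect to $P_{[g,s]}$. Define the function $R^+$ of $Z_{[g,s]}$ in the same way. By (2.2),

$$ER^-=ER^+=1,\qquad |ER-1|\le\varepsilon. \tag{4.1}$$

We call $R$ *diffuse* if $\|A_sW\|_2\le2$ for each of $W=R,R^-,R^+$. The constant $1$ is a diffuse weight of radius $g$.

The plan is to multiply a weight by one factor per scale. Each factor moves $ER$ in the same direction, by an amount comparable to the dependence at that scale. By (4.1) the total movement is at most $\varepsilon$. Stationarity lets us slide the old weight along the gap of the new factor, and on average over its positions the two hardly interact.

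**Lemma 4.1.** *Let $R$ be a diffuse weight of radius $s$, and let $N\ge2^{20}s$ be a multiple of $s$. Then $\operatorname{Var}(A_NW)\le\delta^2$ for $W=R,R^-,R^+$.*

*Proof.* The variable $A_NW$ is the average of the $N/s$ variables $(A_sW)\circ T^{js}$, and $A_sW$ is $\mathcal M_{-s}^{2s}$-measurable. If two indices $j$ differ by at least $4$, the corresponding variables depend on blocks at distance at least $g$. Their covariance is then at most $\varepsilon(EW)^2$, by Lemma 3.1(a) and $W\ge0$. The other covariances are at most $4$. Hence

$$\operatorname{Var}(A_NW)\le28s/N+\varepsilon(1+\varepsilon)^2<10^{-4}.\qquad\square$$

**Lemma 4.2.** *Let $R$, $s$, $N$ be as in Lemma 4.1, and let $L\ge8N$ be a multiple of $N$. Put $\chi=\chi(8N,L)$ and $\chi'=\chi(N,4L)$. There are a sign $\lambda=\lambda(N,L)\in\{-1,1\}$, not depending on $R$, and a diffuse weight $R'$ of radius $2L$ such that*

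$$\lambda(ER'-ER)\ge\frac{\chi}{3}-\frac{\chi'}{12}. \tag{4.2}$$

*Proof.* Put

$$I=(-2N-L,-2N],\qquad H=[-N,2N],\qquad J=[6N,6N+L).$$

Then $\chi(I,J)=\chi$. By Lemma 3.1(c), each of $\chi(I,H\cup J)$, $\chi(I,H)$, $\chi(H,J)$ is at most $\chi'$. For $0\le t<N$, the variables $R\circ T^t$ and $R^\pm\circ T^t$ are functions of $Z_H$.

*Step 1. The new factor.* Integrals and norms in this step refer to $P_I\otimes P_J$. Write $k=k_{I,J}$, and choose $\lambda$ so that $\|(\lambda k)_+\|_2^2\ge\chi^2/2$. Put

$$h=(\lambda k)_+/\chi,\qquad v=h-\textstyle\int h,\qquad w=1+v,$$

with $h=0$ if $\chi=0$. These functions are bounded. Since $\|h\|_2\le1$ and $\int k=0$, we have

$$w\ge0,\qquad\textstyle\int w=1,\qquad\|v\|_2\le1,\qquad\|w\|_2^2\le2,\qquad\lambda\int vk\ge\chi/2. \tag{4.3}$$

Decompose $v(x,y)=v_1(x)+v_2(y)+v_{12}(x,y)$, where $v_1$ and $v_2$ have mean zero and $v_{12}$ has mean zero in each variable separately. Each of the three terms has norm at most $1$.

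For $0\le t<N$, the variable

$$R_t=(R\circ T^t)\,w(Z_I,Z_J)$$

depends only on the coordinates in $(-\infty,t]$ and $[t+g,\infty)$. Let $p_t=ER_t$, and let $q_t$ be the integral of $R_t$ with respect to $P_{(-\infty,t]}\otimes P_{[t+g,\infty)}$.

Under this product measure, the four blocks $I$, $[t-s,t]$, $[t+g,t+s]$, $J$ have joint density $(1+k_t^-)(1+k_t^+)$ with respect to the product of their four laws. Here

$$k_t^-=k_{I,[t-s,t]},\qquad k_t^+=k_{[t+g,t+s],J}.$$

It follows from (2.2) that

$$q_t\ge(1-\varepsilon)^2,\qquad|p_t/q_t-1|\le\varepsilon. \tag{4.4}$$

Let $\bar p$ and $\bar q$ be the averages of $p_t$ and $q_t$ over $0\le t<N$.

*Step 2. The average $\bar p$.* Put $W=A_NR-ER$. This is a centered function of $Z_H$, and $\|W\|_2\le\delta$ by Lemma 4.1. We have

$$\bar p=ER\cdot\Big(1+\int vk\Big)+E\{Wv(Z_I,Z_J)\}.$$

Applying (2.2) to the pair $I$, $H\cup J$ gives

$$E\{Wv(Z_I,Z_J)\}=E\{Wv_2(Z_J)\}+\int Wv\,k_{I,H\cup J}\;d(P_I\otimes P_{H\cup J}).$$

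The first term is at most $\delta\chi'$ in absolute value. Since $P_{H\cup J}\le(1+\varepsilon)P_H\otimes P_J$, the norm of $Wv$ in $L^2(P_I\otimes P_{H\cup J})$ is at most $(1+\varepsilon)^{1/2}\delta$. So the second term is at most $2\delta\chi'$ in absolute value. By (4.1) and (4.3),

$$\lambda(\bar p-ER)\ge\chi/3-3\delta\chi'. \tag{4.5}$$

*Step 3. The average $\bar q$.* The decomposition of $v$ gives

$$q_t=1+E\{(R^-\circ T^t)v_1(Z_I)\}+E\{(R^+\circ T^t)v_2(Z_J)\}+e_t ,$$

where $e_t$ is the contribution of $v_{12}$. The averages over $t$ of the two expectations are the covariances of $A_NR^-$ with $v_1(Z_I)$ and of $A_NR^+$ with $v_2(Z_J)$. By Lemmas 3.1 and 4.1, each is at most $\delta\chi'$ in absolute value.

Because $v_{12}$ is centered in each variable,

$$e_t=\int R(z,z')\,v_{12}(x,y)\,k_t^-(x,z)\,k_t^+(z',y),$$

the integral being taken with respect to the product of the four laws. Put

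$$D_t=\|k_t^-(\cdot,Z_{[t-s,t]})\|_{L^2(P_I)},\qquad D=\|k_{I,H}(\cdot,Z_H)\|_{L^2(P_I)} .$$

Then $\|D\|_2\le\chi'$. By Lemma 3.1(b) and Minkowski's inequality, $D_t\le E(D\,|\,Z_{[t-s,t]})$. Using the Schwarz inequality in $(x,y)$ and $|k_t^+|\le\varepsilon$, we obtain

$$|e_t|\le\varepsilon E\{(R^-\circ T^t)D_t\}\le\varepsilon E\{(R^-\circ T^t)D\}.$$

The average of $|e_t|$ is therefore at most $\varepsilon\|A_NR^-\|_2\,\chi'\le2\varepsilon\chi'$. Altogether,

$$|\bar q-1|\le4\delta\chi'. \tag{4.6}$$

*Step 4. The choice of $t$.* By (4.4) and (4.6),

$$|\bar p/\bar q-\bar p|=(\bar p/\bar q)\,|1-\bar q|\le5\delta\chi'.$$

The ratio $\bar p/\bar q$ is a convex combination of the ratios $p_t/q_t$. So (4.5) shows that, for some $t$,

$$\lambda(p_t/q_t-ER)\ge\chi/3-8\delta\chi' .$$

Fix this $t$. Regarding $w$ as the random variable $w(Z_I,Z_J)$, put

$$R'=q_t^{-1}R_t\circ T^{-t}=q_t^{-1}R\cdot(w\circ T^{-t}).$$

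This is a weight of radius $2L$ with $ER'=p_t/q_t$. As $8\delta<1/12$, (4.2) holds.

*Step 5. $R'$ is diffuse.* Since $N$ divides $2L$, we have $\|A_{2L}W\|_2\le\|A_NW\|_2$ for every $W$. It therefore suffices to consider averages of length $N$.

For $0\le u<N$, the variable $R\circ T^u$ depends on the block $[-s,N+s]$, while $w\circ T^{u-t}$ depends on the blocks $(-\infty,-N]$ and $[5N,\infty)$. These three blocks are at distance at least $g$ from one another. Their joint law is thus at most $(1+\varepsilon)^2$ times the product of their laws. Under the product, each $w\circ T^{u-t}$ has second moment at most $2$, by (4.3) and stationarity. Hence, for $0\le u,u'<N$,

$$E\{(R'\circ T^u)(R'\circ T^{u'})\}\le2q_t^{-2}(1+\varepsilon)^2E\{(R\circ T^u)(R\circ T^{u'})\}.$$

Averaging over $u,u'$ and using Lemma 4.1, we get

$$\|A_NR'\|_2^2\le2(1-\varepsilon)^{-4}(1+\varepsilon)^2\{(1+\varepsilon)^2+\delta^2\}<4 .$$

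Next, $1+k_t^+\le1+\varepsilon$ implies

$$(R')^-\le q_t^{-1}(1+\varepsilon)\,R^-\cdot\{(1+v_1(Z_I))\circ T^{-t}\},$$

where $1+v_1\ge0$ has second moment at most $2$. The same computation gives

$$\|A_N(R')^-\|_2^2\le2(1-\varepsilon)^{-4}(1+\varepsilon)^3(1+\delta^2)<4 .$$

The bound for $(R')^+$ follows in the same way, using $k_t^-$ and $v_2$. □

## 5. Proofs.

**Proof of Theorem 1.** Write $\varepsilon=\psi(g)$ and

$$\chi_l(r)=\chi(2^lg,2^{l+r}g),\qquad\Delta_n(r)=\sum_{l=0}^n\chi_l(r).$$

For $l\ge23$ let $N_l=2^{l-3}g$ and $L_l=2^{l+r}g$. For this pair, the quantities in Lemma 4.2 are $\chi=\chi_l(r)$ and $\chi'=\chi_{l-3}(r+5)$.

Divide the integers $23\le l\le n$ into at most $2(r+24)$ classes, according to the residue of $l$ modulo $r+24$ and the sign $\lambda(N_l,L_l)$. Fix a class. Start from the weight $1$ of radius $g$, and apply Lemma 4.2 to the members of the class in increasing order. This is permitted because $N_l$ is a multiple of $2^{20}g$, and $N_{l'}$ is a multiple of $2^{20}\cdot2L_l$ whenever $l'\ge l+r+24$.

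The left sides of (4.2) telescope, so (4.1) gives

$$\sum_{l\text{ in the class}}\Big\{\frac13\chi_l(r)-\frac1{12}\chi_{l-3}(r+5)\Big\}\le\varepsilon .$$

Add these inequalities over the classes, and bound each of the first 23 terms of $\Delta_n(r)$ by $\varepsilon$. The result is

$$\Delta_n(r)\le(6r+167)\varepsilon+\tfrac14\Delta_n(r+5).$$

Since $\Delta_n(r)\le(n+1)\varepsilon$ for every $r$, iteration yields

$$\Delta_n(r)\le\varepsilon\sum_{i\ge0}4^{-i}(6r+30i+167)=(8r+236)\varepsilon .$$

Letting $n\to\infty$ proves (2.3). □

From now on $\{Z_i\}$ is ∗-mixing, and $g=2^{l_0}$ is fixed with $\psi(g)\le10^{-5}$. The letter $c$ denotes constants, which in Lemmas 5.1–5.4 depend only on $g$. Put

$$\rho_{j,l}=\min\{1,\chi(2^j,2^{l+1})\},\qquad\eta_l=\sum_{j=0}^l2^{-(l-j)/4}\rho_{j,l}.$$

By Theorem 1,

$$\sum_{l\ge0}\eta_l=\sum_{r\ge0}2^{-r/4}\sum_{j\ge0}\rho_{j,j+r}\le\sum_{r\ge0}2^{-r/4}\{l_0+(8r+244)\psi(g)\}<\infty. \tag{5.1}$$

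For a real function $f$ with $Ef(Z_1)=0$, write $\|f\|_p=\|f(Z_1)\|_p$ and

$$S_m(f)=\sum_{j=1}^mf(Z_j),\qquad\Phi_m=Ee^{iS_m(f)},\qquad s_m=s_m(\theta)=\Big\|\sum_{j=1}^me^{ij\theta}f(Z_j)\Big\|_2 .$$

**Lemma 5.1.** *For all $m$ and all real $\theta$, $s_m^2\le cm\|f\|_2^2$. Moreover, for $m,m'\le2^l$,*

$$|s_{m+m'}^2-s_m^2-s_{m'}^2|+|\Phi_{m+m'}-\Phi_m\Phi_{m'}|\le c\,\eta_l2^l\|f\|_2^2. \tag{5.2}$$

*Proof.* Let $I=(-m,0]$ and $J=[1,m']$. Split $J$ into the pieces $J_j=J\cap[2^j,2^{j+1})$, $0\le j\le l$, of sizes $m_j\le2^j$. By Lemma 3.1, a function of $Z_I$ and a function of $Z_{J\cap[2^j,\infty)}$ have correlation at most $\rho_{j,l}$ in absolute value. Hence

$$|s_{m+m'}^2-s_m^2-s_{m'}^2|\le2s_m\sum_{j=0}^l\rho_{j,l}\,s_{m_j}. \tag{5.3}$$

Let $b_l=\max_{m\le2^l}s_m^2/m$. The right side of (5.3) is at most $2^{l+1}\eta_lb_l$. Thus $b_{l+1}\le(1+2\eta_l)b_l$, and $b_l\le c\|f\|_2^2$ by (5.1). This proves the assertions about $s_m$.

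Write $S_B=\sum_{i\in B}f(Z_i)$. Then

$$e^{iS_J}-1=\sum_{j=0}^l(e^{iS_{J_j}}-1)\exp\Big(i\sum_{j'>j}S_{J_{j'}}\Big).$$

The $j$-th term is a function of $Z_{J\cap[2^j,\infty)}$ with $L^2$ norm at most $s_{m_j}(0)$. Also $\|e^{iS_I}-1\|_2\le s_m(0)$. So $|\Phi_{m+m'}-\Phi_m\Phi_{m'}|$ is bounded by the right side of (5.3) at $\theta=0$. □

**Lemma 5.2.** *Let $f_n$ be centered functions with $\sup_n\|f_n\|_2<\infty$ and*

$$E\{f_n^2(Z_1);\,|f_n(Z_1)|>\gamma\sqrt n\}\to0\quad\text{for every }\gamma>0. \tag{5.4}$$

*Suppose that $\tau_q=\lim_nq^{-1}ES_q^2(f_n)$ exists for every $q$, and that $\tau_q\to\tau$ as $q\to\infty$. Then $n^{-1/2}S_n(f_n)\xrightarrow{D}N(0,\tau)$.*

*Proof.* Let $q=2^b$. If $m$ is a multiple of $q$ and $m\le2^{l+1}$, then

$$|\Phi_m-\Phi_q^{m/q}|\le cm\|f\|_2^2\sum_{j=b}^l\eta_j .$$

This follows from (5.2) by induction on $l$, on writing $m=2^l+(m-2^l)$ when $m>2^l$.

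Take $f=tf_n/\sqrt n$ and $m=q[n/q]$. The remaining $n-m$ summands tend to zero in $L^2$. For fixed $q$, condition (5.4) passes to $S_q(f_n)$, so that $\Phi_q=1-t^2q\tau_q/(2n)+o(1/n)$. Hence

$$\limsup_{n\to\infty}\big|Ee^{itS_n(f_n)/\sqrt n}-e^{-t^2\tau_q/2}\big|\le ct^2\sup_n\|f_n\|_2^2\sum_{j\ge b}\eta_j .$$

Now let $b\to\infty$ and use (5.1). □

**Proof of Theorem 2.** Take $Z_i=\xi_i$ and $f(z)=z$.

(i) The functions $s_m^2(\theta)/(2\pi m)$ are the Fejér means of the spectral measure. By (5.1) and (5.2) they converge uniformly along $m=2^l$. So the spectral measure has a continuous density, and Fejér's theorem shows that $s_n^2(0)/n$ converges to a finite limit $\sigma^2$.

(ii) Put $\theta=0$. If $s_m$ is bounded, then $\sigma^2=0$. Suppose that $s_m$ is unbounded. We have

$$S_{2m}=S_m+S_m\circ T^{m+g}+(S_g\circ T^m-S_g\circ T^{2m}). \tag{5.5}$$

The correlation of the first two terms is at most $10^{-5}$ in absolute value, so $s_{2m}\ge1.41s_m-2g\|f\|_2$. Consequently

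$$s_m>10g\|f\|_2\quad\text{implies}\quad s_{2m}\ge2^{1/4}s_m. \tag{5.6}$$

If $s_{2^l}$ were bounded, binary expansion would give $s_n=O(\log n)$. This contradicts (5.6), iterated from any $m$ with $s_m>10g\|f\|_2$. Hence $s_{2^l}$ is unbounded, and $s_{2^{l+1}}\ge2^{1/4}s_{2^l}>0$ for all large $l$.

Now apply (5.3) with $m=m'=2^l$, so that $m_j=2^j$ for $j<l$ and $m_l=1$. For large $l$ we have $s_{m_j}\le c2^{-(l-j)/4}s_{2^l}$, with $c$ independent of $j$ and $l$. Therefore

$$2^{-l-1}s_{2^{l+1}}^2\ge(1-c\eta_l)\,2^{-l}s_{2^l}^2,$$

and (5.1) gives $\sigma^2>0$.

(iii) Apply Lemma 5.2 with $f_n=f$, and Lemma 3.2 when $\sigma>0$. □

**Lemma 5.3.** *For centered $f$, $ES_n^4(f)\le c(n^2\|f\|_2^4+n\|f\|_4^4)$.*

*Proof.* Put $S_m=S_m(f)$, $s_m=s_m(0)$ and $x_m=\|S_m\|_4$. Both $E|S_m|^3E|S_m|$ and $s_m^4$ are at most $x_m^2s_m^2$. So (2.2) gives

$$E(S_m+S_m\circ T^{m+g})^4\le2x_m^4+15x_m^2s_m^2\le(2^{1/4}x_m+2s_m)^4 .$$

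By (5.5) and Lemma 5.1,

$$x_{2m}\le2^{1/4}x_m+cm^{1/2}\|f\|_2+2g\|f\|_4 .$$

Iteration gives $x_n\le c(n^{1/2}\|f\|_2+n^{1/4}\|f\|_4)$ when $n$ is a power of two. Binary expansion and Minkowski's inequality extend this to all $n$. □

**Lemma 5.4.** *Let $U_i$ be a fixed function of $Z_i$, uniformly distributed on $[0,1]$, and let $G_n$ be the empirical d.f. of $U_1,\dots,U_n$. Suppose that $\kappa_n=na_n\to\infty$. Let $B$ be a compact interval containing $0$, with $u_0-a_nB\subset[0,1]$ for large $n$. Put*

$$\Lambda_n(v)=a_n^{-1}\{G_n(u_0)-G_n(u_0-a_nv)\},\qquad\zeta_n(v)=\kappa_n^{1/2}\{\Lambda_n(v)-v\}.$$

*Then $\zeta_n$ differs by $o_P(1)$, uniformly on $B$, from a tight sequence in $C(B)$.*

*Proof.* We have $\zeta_n(0)=0$, and Lemma 5.3 gives

$$E|\zeta_n(v)-\zeta_n(v')|^4\le c(|v-v'|^2+|v-v'|/\kappa_n).$$

Interpolate $\zeta_n$ linearly on an equally spaced grid in $B$ of mesh $h_n\sim\kappa_n^{-3/4}$. For large $n$ we have $h_n\ge1/\kappa_n$, so the interpolants satisfy the conditions of Lemma 3.3. Since $\Lambda_n$ is nondecreasing, on each cell $[v_1,v_2]$ of the grid

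$$\zeta_n(v_1)-\kappa_n^{1/2}h_n\le\zeta_n(v)\le\zeta_n(v_2)+\kappa_n^{1/2}h_n .$$

As $\kappa_n^{1/2}h_n\to0$, the assertion follows. □

**Proof of Theorem 3.** The variables $U_i=F(X_i)$ are uniform, and $U_i$ determines $X_i$ almost surely. They are almost surely distinct, because $\psi(1)<\infty$.

For $\mu$-almost all $x_0$, the point $u_0=F(x_0)$ has the following properties. It lies in $(0,1)$. The conditional laws of $Y_1$ given $X_1=x_0$ and given $U_1=u_0$ agree and have a finite second moment. Finally, $u_0$ is a Lebesgue point of each of the functions

$$E(Y_1|U_1=u),\qquad M_j(u)=E(Y_1^2\,1_{\{|Y_1|\ge j\}}|U_1=u)\quad(j=0,1,\dots).$$

Fix such an $x_0$. Put $V_i=(u_0-U_i)/a_n$ and $\tilde Y_i=Y_i-m(x_0)$, and use Lemma 5.4 with $B=[-2,2]$. Almost surely,

$$m_n(x_0)=\frac{m(x_0)}{\kappa_n}\sum_{i=1}^nK(\Lambda_n(V_i))+\frac1{\kappa_n}\sum_{i=1}^n\tilde Y_iK(\Lambda_n(V_i)).$$

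The numbers $\kappa_n\Lambda_n(V_i)$ run through $n$ consecutive integers. With probability tending to one, these include all integers in $[-\kappa_n,\kappa_n]$. The first term is then a Riemann sum, equal to $m(x_0)\int K+O(1/\kappa_n)$.

Also with probability tending to one, $\Lambda_n(-2)<-1$ and $\Lambda_n(2)>1$, so that only indices with $|V_i|\le2$ contribute. Since $K'$ is uniformly continuous,

$$\kappa_n^{-1/2}\sum_{i=1}^n\tilde Y_i\{K(\Lambda_n(V_i))-K(V_i)\}=\kappa_n^{-1}\sum_{|V_i|\le2}\tilde Y_i\{\zeta_n(V_i)K'(V_i)+o_P(1)\}, \tag{5.7}$$

where the $o_P(1)$ is uniform in $i$.

The variable $\kappa_n^{-1}\sum_{|V_i|\le2}|\tilde Y_i|$ has bounded expectation. For each fixed interval $B'\subset[-2,2]$, the variable $\kappa_n^{-1}\sum_{V_i\in B'}\tilde Y_i$ has mean $o(1)$ by the Lebesgue point property, and variance $O(1/\kappa_n)$ by Lemma 5.1. By Lemma 5.4, a sufficiently fine fixed partition approximates $\zeta_nK'$ uniformly by a step function with $O_P(1)$ heights, to any given accuracy and with limiting probability as close to one as we wish. Hence (5.7) tends to zero in probability.

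It follows that

$$\kappa_n^{1/2}\{m_n(x_0)-\bar m_n(x_0)\}=n^{-1/2}S_n(f_n)+o_P(1),$$

where $f_n(Z_i)=a_n^{-1/2}\{\tilde Y_iK(V_i)-E\tilde Y_iK(V_i)\}$. The Lebesgue point property gives $\|f_n\|_2^2\to\sigma_1^2$ and $\|f_n\|_1=O(a_n^{1/2})$.

For large $n$, the event $|f_n(Z_1)|>\gamma\sqrt n$ forces $|V_1|\le1$ and $|Y_1|\ge c\gamma\kappa_n^{1/2}$, for some $c>0$. So the upper limit in (5.4) is at most a fixed multiple of $M_j(u_0)$ for every $j\ge1$, and is therefore zero.

Finally, Lemma 3.1(a) gives, for fixed $q$,

$$\big|q^{-1}ES_q^2(f_n)-\|f_n\|_2^2\big|\le q\,\psi(1)\|f_n\|_1^2\to0 .$$

Thus Lemma 5.2 applies with $\tau_q=\sigma_1^2$ for all $q$. □

**Proof of Corollary.** The finite-dimensional distributions converge by Theorem 2 and the Cramér–Wold device. Tightness and continuity of the limit follow from Lemma 5.4 with $a_n=1$, $u_0=1$ and $B=[0,1]$. □

**Proof of Proposition.** We superpose independent finitely dependent sequences, a device common in constructions of mixing examples (see Bradley (2007)).

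Fix $N=2^l$ and $\varepsilon=\varepsilon_l$. Mark the integers independently with probability $1/(2N)$. Call two marks $i<j$ a *couple* if $N\le j-i\le3N$ and their *neighborhood* $[i-3N,j+3N]$ contains no other mark. Distinct couples have no mark in common.

Given the marks, attach symmetric signs $W_i=\pm1$ to them. The two signs in a couple have correlation $\varepsilon$, and different couples and unpaired marks are independent. Put $W_i=0$ at unmarked sites. The sequence $\{W_i\}$ is strictly stationary, and its coefficient $\psi(n)$ vanishes for $n>9N$.

For a finite interval $I$, let $d_I$ be the density of the law of $W_I$ with respect to the i.i.d. law obtained for $\varepsilon=0$. It is the average, over the marks outside $I$, of the product of $1+\varepsilon W_iW_j$ over the couples in $I$. Let $d_I^0$ be the product over those couples whose neighborhood lies in $I$; it depends only on $W_I$.

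At most two couples in $I$ are omitted from $d_I^0$, and every site lies in at most two neighborhoods. So for adjacent intervals $I$ and $J$, the ratios $d_I/d_I^0$ and $d^0_{I\cup J}/(d_I^0d_J^0)$ lie between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$. Hence $|d_{I\cup J}/(d_Id_J)-1|\le c\varepsilon$ with an absolute constant $c$, and so $\psi(1)\le c\varepsilon$.

The sums of the $W_i$ over $(-N,0]$ and over $[N,2N)$ each have variance $1/2$. Their covariance is at least

$$\varepsilon N^2(2N)^{-2}\{1-1/(2N)\}^{9N}\ge2^{-11}\varepsilon .$$

Thus $\chi(N,N)\ge2^{-10}\varepsilon$.

Now take independent such sequences $\{W_i^{(l)}\}$, $l\ge0$, and put $Z_i=(W_i^{(l)})_{l\ge0}$. The lower bounds persist. The densities in (2.2) multiply, so

$$\psi(n)\le\prod_{l:\ 9\cdot2^l\ge n}(1+c\varepsilon_l)-1 .$$

The right side is finite for $n=1$ and tends to zero. □
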